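# Conditional Screening for Survival Outcomes with an Exponentially Large Conditioning Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional screening ranks each candidate biomarker by its coefficient in a Cox model that also contains $q$ variables chosen from prior knowledge. For coefficients of order $n^{-\kappa}$, the sure screening bound of Hong, Kang and Li can tend to zero only if $q=o(n^{1/2-\kappa})$. We construct a new estimator of the same coefficients that has the sure screening property, and controls false selections, for $q$ as large as $\exp(cn^{1-2\kappa})$. No procedure can enlarge this range, apart from the value of $c$. The working models may be misspecified, the conditioning variables may be arbitrarily collinear, and neither the coefficients nor the inverse information matrix need be sparse. The general estimator is computationally expensive. A polynomial-time version attains the same range under an additional fourth moment condition.

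## 1 Introduction

Genomic studies of cancer prognosis record far more biomarkers than patients, so a screening step usually precedes refined modeling. Much is often known beforehand, in the form of pathways, published signatures or an entire expression panel. The question is then what a new biomarker adds to this knowledge, which may itself involve more variables than there are patients.

Sure independence screening (Fan and Lv, 2008) ranks variables by marginal association, and Zhao and Li (2012) developed it for the Cox model. It can miss variables that matter only jointly with others. Barut, Fan and Verhasselt (2016) addressed this in generalized linear models by adjusting every marginal fit for a known set of variables. Hong, Kang and Li (2018), henceforth HKL, introduced the survival version, CoxCS. We use the numbering of their arXiv text. Their Theorem 3 bounds the probability of missing one of $w$ active candidates by
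$$2w(q+1)\exp\{-c\,n^{1-2\kappa}/(q+1)^2\}+\epsilon_2, \tag{1}$$
once $n$ exceeds an unspecified number depending on $\epsilon_2$. The dependence of the exponent on $q$ is given in their proof. Forward regression (Hong, Zheng and Li, 2019) lets the conditioning set grow, but its unpenalized fits still need $q<n$.

When $q>n$, single coefficients can be estimated by debiasing (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). Fang, Ning and Liu (2017) and Yu, Bradic and Samworth (2021) treat sparse, correctly specified Cox models. Xia, Nan and Li (2023) avoid sparsity of the inverse information when the dimension grows more slowly than $n$. Working models in screening omit active variables and are therefore misspecified. The closest result for that case is by Kong et al. (2021). They assume sparse coefficients, a sparse inverse information matrix, bounded projections and a smallest eigenvalue bounded away from zero. For correctly specified linear regression, Armstrong, Kolesár and Kwon (2020) obtain optimal rates under an $\ell_1$ bound, and Bradic et al. (2019) study approximate sparsity.

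We propose balanced conditional screening. It estimates the CoxCS coefficient $\beta_j$ with error of order
$$\sigma_j^{-1}\sqrt{\log(n+q)/n},$$
where $\sigma_j^2$ is the profile information for that one coefficient. This requires only boundedness conditions that HKL already impose. As a result, (1) is replaced by $w\exp(-c_3n^{1-2\kappa})$ whenever $\log(n+q)\le c_3n^{1-2\kappa}$, with $c_3$ free of $q$. Conversely, when $\log q$ exceeds a constant multiple of $n^{1-2\kappa}$, sure screening can force any procedure to keep almost all candidates. For comparison, the usual prediction bound for an $\ell_1$-constrained fit gives an error of order $\{\log(n+q)/n\}^{1/4}$, which is of no use for $\kappa\ge1/4$.

There are two obstacles. First, the direction needed for debiasing may be dense and impossible to estimate in mean square. We learn a substitute by a primal-dual recursion related to stochastic mirror descent (Nemirovski et al., 2009) and to adversarial estimation of Riesz representers (Chernozhukov et al., 2021). Second, this direction is controlled only in $L_2$, so the Taylor remainder of a debiased estimator need not be small. We treat the remainder as a new target, smaller by a fixed factor, and debias again. A multilevel form of Maurey's sampling argument (Pisier, 1981), with a cancellation like that in antithetic multilevel Monte Carlo (Giles and Szpruch, 2014), keeps the total statistical cost bounded.

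Section 2 describes the model and the procedures. Section 3 states the conditions and results, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Model

### 2.1 The Cox Proportional Hazards Model

We observe $n\ge16$ independent copies of $(X,\delta,Z)$, where $Z\in\mathbb R^p$, $X=\min(T,C)$ and $\delta=I(T\le C)$. The censoring time satisfies $C\le\tau$ and is independent of the survival time $T$ given $Z$. The hazard of $T$ is $\lambda_0(t)\exp(\alpha^{\mathrm T}Z)$. Write $Y(t)=I(X\ge t)$ and $\nu(dt)=P(X\in dt,\delta=1)$.

Let $\mathcal C$ be a known set of $q$ indices. For a candidate $j\notin\mathcal C$, put $U=(Z_{\mathcal C}^{\mathrm T},Z_j)^{\mathrm T}$ and $r(t,b)=E[Y(t)e^{b^{\mathrm T}U}]$. The working Cox model with covariates $U$ has population score
$$S_j(b)=E[\delta U]-\int\frac{E[Y(t)Ue^{b^{\mathrm T}U}]}{r(t,b)}\,\nu(dt).$$
Fix a root $b_j=(\beta_{\mathcal C,j}^{\mathrm T},\beta_j)^{\mathrm T}$ of $S_j$. CoxCS thresholds the partial likelihood estimate of $\beta_j$. We keep this target and change the estimator.

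### 2.2 Balanced Conditional Screening

The inputs are the constants $K_1\ge1$ and $L\in(0,1]$ of Section 3.2, a level $x\ge\log(n+q)$, and a threshold $\gamma>0$. Set
$$K=4K_1+\log(1/L),\quad \zeta=e^{-2K}/3,\quad m=\lfloor n/8\rfloor,\quad \epsilon=\sqrt{x/m},\quad d=q+m+2.$$
Let $\Theta=\{\theta\in\mathbb R^d:\|\theta\|_1\le K\}$, and let $\mathbf e_k$ denote the $k$th unit vector.

**Step 1: pairing.** Take disjoint subsamples consisting of $m$ single subjects, $m$ training pairs and $m$ validation pairs. The observed times $t_1,\dots,t_m$ of the single subjects form a grid. Let $\underline t$ be the largest of $0,t_1,\dots,t_m$ not exceeding $t$, and define
$$\phi(U,t)=(U^{\mathrm T},1,I(t\ge t_1),\dots,I(t\ge t_m))^{\mathrm T}.$$
For a pair $(X,\delta,U)$, $(X',\delta',U')$, put
$$\omega=\delta'I(X\ge X'),\qquad \phi=\phi(U,X'),\qquad \psi=\delta'\phi(U',X').$$
Let $\widehat M(\theta)$ and $\widehat V(u)$ be the validation averages of
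$$\omega\phi e^{\theta^{\mathrm T}\phi}-\psi\qquad\text{and}\qquad\omega(u^{\mathrm T}\phi)^2+(u^{\mathrm T}\psi)^2. \tag{2}$$

**Step 2: the balancing routine.** This routine takes a function $g$, a vector $a$, an accuracy $\rho\in(0,1]$ and $m'$ pairs. Let $\Phi(z)=\log(d^{-1}\sum_k\cosh z_k)$, and let $\operatorname{clip}$ denote truncation to $[-1,1]$. Starting from $z_0=u_0=0$, compute for $i=0,\dots,m'-1$
$$z_{i+1}=z_i+\rho a+\omega_i\operatorname{clip}\big(\rho\{g(\phi_i)-u_i^{\mathrm T}\phi_i\}\big)\phi_i,\qquad u_{i+1}=u_i+\frac{\zeta}{48m'\rho}\nabla\Phi(z_i).$$
The output is $u=\sum_{i<m'}u_i/m'$. Since $\|\nabla\Phi\|_1\le1$, we always have $\|u\|_1\le1/\rho$.

**Step 3: repeated balancing.** For $y,y'\in[-K,K]$ let
$$J(y,y')=\int_0^1e^{ty+(1-t)y'}dt,\qquad D(y,y')=1-e^{-K}/J(y,y').$$
Then $0\le D\le1-3\zeta$ and
$$e^y-e^{y'}=e^{-K}(y-y')+D(y,y')(e^y-e^{y'}). \tag{3}$$
Thus a difference of relative risks is a linear term plus a contracted copy of itself. We now prepare the directions needed to iterate this identity.

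For $\xi=(\theta,\theta')\in\Theta^2$, write $D_\xi(\phi)=D(\theta^{\mathrm T}\phi,\theta'^{\mathrm T}\phi)$. Let $\Xi=\{\pm K\mathbf e_1,\dots,\pm K\mathbf e_d\}^2$ and
$$k_0=\lceil8K^2/\zeta\rceil,\qquad \pi_{k_0}=1-3\zeta,\qquad \pi_k=\frac{8K^2}{k(k-1)}\quad(k>k_0).$$
For $\xi_1,\dots,\xi_k\in\Xi$, let $\bar\xi$ be their mean and $\bar\xi_{-i}$ their mean without $\xi_i$. Let $\mathcal H_k$ consist of the at most $(4d^2)^k$ functions
$$\pi_{k_0}^{-1}D_{\bar\xi}\quad(k=k_0),\qquad\quad \pi_k^{-1}\Big(D_{\bar\xi}-\frac1k\sum_{i=1}^kD_{\bar\xi_{-i}}\Big)\quad(k>k_0). \tag{4}$$

A node of depth $l\ge0$ is a list $v=(s;h_1,\dots,h_l)$ with $s\in\{2^{-i}:0\le i\le\log_2n\}$ and $h_i\in\mathcal H_{k_i}$. Put
$$N_v=k_1+\dots+k_l,\qquad \rho_v=5(l+1)\sqrt{1+N_v}\,\epsilon.$$
We use only the finitely many nodes with $\rho_v\le1$. Allocate disjoint sets of $m_l=\lfloor m/\{(l+1)(l+2)\}\rfloor$ training pairs to the depths $l=0,1,\dots$.

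At each used node, run Step 2 with inputs $(g_v,a_v,\rho_v)$ on the pairs of its depth. Call the output $u_v$, and set $f_v(\phi)=g_v(\phi)-u_v^{\mathrm T}\phi$. A root $v=(s)$ has $g_v=0$ and $a_v=s\mathbf e_{q+1}$. The child $vh$, obtained by appending $h$ to $v$, has
$$g_{vh}=hf_v/(1+\zeta),\qquad a_{vh}=0.$$

**Step 4: selection.** Define
$$\widehat\Theta_j=\Big\{\theta\in\Theta:\ |u_v^{\mathrm T}\widehat M(\theta)|\le35Ke^K\rho_v\{1+\widehat V(u_v)\}\text{ for every used node }v\Big\}.$$
Let $\widehat\beta_j$ be a value of $\theta_{q+1}$ closest to zero on this compact set, with $\widehat\beta_j=0$ if the set is empty. Select
$$\widehat{\mathcal M}_{-\mathcal C}=\{j\notin\mathcal C:|\widehat\beta_j|\ge\gamma\}.$$

### 2.3 A One-Step Version

This version runs in time polynomial in $n$ and $q$. It requires a positive lower bound $\sigma$ for the quantity $\sigma_j$ in Definition 2 below. If $5\epsilon>1$, set $\widetilde\beta_j=0$. Otherwise proceed as follows.

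1. On $m$ further pairs, minimize the average of the convex function $\omega e^{\theta^{\mathrm T}\phi}-\theta^{\mathrm T}\psi$ to within $\epsilon$. Constrain the first $q+1$ coordinates to have $\ell_1$ norm at most $K_1$, and the others to have $\ell_1$ norm at most $K-K_1$. Call the solution $\theta^0$ and its first block $\widetilde b$.
2. On $m$ further subjects, let $\widehat r(t)$ be the larger of $Le^{-K_1}$ and the average of $Y(t)e^{\widetilde b^{\mathrm T}U}$. Use the jumps of $-\log\widehat r(\underline t)$ to define $\widetilde\theta$ such that $\widetilde\theta^{\mathrm T}\phi(U,t)=\widetilde b^{\mathrm T}U-\log\widehat r(\underline t)$.
3. Run the balancing routine once on all training pairs, with $\omega$ replaced by $\omega\exp(\widetilde\theta^{\mathrm T}\phi-K)$. Use $g=0$, $\rho=5\epsilon$ and $a=s\mathbf e_{q+1}$, where $s=e^{-3K/2}\sigma/2$. With output $u$, set
$$\widetilde\beta_j=\widetilde\theta_{q+1}-e^{-K}u^{\mathrm T}\widehat M(\widetilde\theta)/s.$$

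## 3 Theoretical Results

### 3.1 Definitions and Basic Properties

We write $A\lesssim B$ if $A\le cB$ for a constant $c$ depending only on $K_1$ and $L$.

**Definition 1.** The active candidates are $\mathcal M_{-\mathcal C}=\{j\notin\mathcal C:\alpha_j\ne0\}$, and $w=|\mathcal M_{-\mathcal C}|$.

**Definition 2.** Let $\mathrm{Var}_{t,b}$ denote variance under the law with density $Y(t)e^{b^{\mathrm T}U}/r(t,b)$. Put
$$I_j(b)=-\nabla S_j(b)=\int\mathrm{Var}_{t,b}(U)\,\nu(dt),\qquad I_j=I_j(b_j),\qquad \sigma_j^2=\min_{u:\,u_{q+1}=1}u^{\mathrm T}I_ju.$$

We have $\sigma_j^2\ge\lambda_{\min}(I_j)$, and $\sigma_j$ can be positive when $I_j$ is singular.

**Definition 3.** Let $M(\theta)$ and $V(u)$ be the expectations of the two quantities in (2). For functions of $\phi$, put $\langle f,g\rangle=E[\omega f(\phi)g(\phi)]$ and $\|f\|^2=\langle f,f\rangle$. These expectations are over a new pair, with the grid and all fitted quantities held fixed.

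**Proposition 1.** *Run the balancing routine on independent copies of any $(\omega,\phi)$ with $0\le\omega\le1$ and $\|\phi\|_\infty\le1$. Suppose $m'\rho^2\ge\log(2d)$ and one of the following holds:*

*(i) $a=0$ and $\|g\|\le1$;*

*(ii) $g=0$, $\|a\|_\infty\le1$, and $|a^{\mathrm T}u|\le\|u^{\mathrm T}\phi\|/2$ for all $u$.*

*Let $F(u)=a+E[\omega\{g(\phi)-u^{\mathrm T}\phi\}\phi]$. With probability at least $1-2e^{-m'\rho^2}$, the output satisfies*
$$\|g-u^{\mathrm T}\phi\|\le1+\zeta,\qquad\|F(u)\|_\infty\le73\rho/\zeta.$$

**Proposition 2.** *On $[-1,1]^d$, every $h\in\mathcal H_k$ satisfies $|h|\le1$. For each $\xi\in\Theta^2$ there are functions $h_k$ in the convex hull of $\mathcal H_k$ such that $D_\xi=\sum_{k\ge k_0}\pi_kh_k$. Moreover, $(1+\zeta)\sum_k\pi_k\le1-\zeta$ and $\sum_k\pi_k\sqrt k\lesssim1$.*

### 3.2 Regularity Conditions

**Condition 1.** $P(X\ge\tau)\ge L$.

**Condition 2.** $|Z_k|\le1$ for all $k$, and $\|\alpha\|_1\le K_1$.

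**Condition 3.** For every $j\notin\mathcal C$, the root $b_j$ exists and satisfies $\|b_j\|_1\le K_1$.

After rescaling, these follow from HKL's Conditions 1.2, 2.1 and 3, with the covariate bound read as two-sided, as in their proofs. They imply $\sigma_j\le1$. The next condition is used only for the one-step version.

**Condition 4.** For every $j\notin\mathcal C$ and $u\in\mathbb R^{q+1}$, $\{E(u^{\mathrm T}U)^4\}^{1/2}\le K_2\,u^{\mathrm T}I_ju$.

### 3.3 Properties on the Population Level

The first result turns the partial likelihood equation into a moment equation for independent pairs.

**Lemma 1.** *Assume Conditions 1–3.*

1. *There is $\theta^*\in\Theta$, with first block $b_j$, such that $\theta^{*\mathrm T}\phi(U,t)=b_j^{\mathrm T}U-\log r(\underline t,b_j)$. With probability at least $1-e^{-2x}$ over the grid, $\|M(\theta^*)\|_\infty\le6K\epsilon^2$.*
2. *If $u\in\mathbb R^d$ has first block $u_U\in\mathbb R^{q+1}$, then $\|u^{\mathrm T}\phi\|^2\ge e^{-K}u_U^{\mathrm T}I_ju_U\ge e^{-K}\sigma_j^2u_{q+1}^2$.*
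3. *$V(u)\le(1+e^K)\|u^{\mathrm T}\phi\|^2$ for all $u$.*

Let $\Sigma$ be the covariance matrix of the residuals from the linear regression of $Z_{-\mathcal C}$ on $Z_{\mathcal C}$ and an intercept.

**Theorem 1.** *Assume Conditions 1 and 2.*

1. *If $C$ is independent of $(T,Z)$, there is $c=c(K_1,L)>0$ such that, for $\|b\|_1\le K_1$,*
$$c\,P(\delta=1)\mathrm{Var}(U)\preceq I_j(b)\preceq c^{-1}\mathrm{Var}(U).$$
*In particular, under Condition 3, $\sigma_j^2\ge cP(\delta=1)\Sigma_{jj}$.*
2. *Suppose Condition 3 holds, and the score of the model with covariates $Z_{\mathcal C}$ alone has a root $\beta_{\mathcal C,0}$ with $\|\beta_{\mathcal C,0}\|_1\le K_1$. Then $\sum_{j\notin\mathcal C}\sigma_j^4\beta_j^2\lesssim\lambda_{\max}(\Sigma)$.*

Part 2 is a Cox analogue of the model size arguments of Fan and Song (2010) and Barut et al. (2016). Under the censoring assumption of part 1, Condition 4 holds if $P(\delta=1)$ is bounded below and the covariates are centered with bounded kurtosis in every direction.

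### 3.4 Properties on the Sample Level

The following is our main result.

**Theorem 2.** *Assume Conditions 1–3. There is $c_1=c_1(K_1,L)$ such that, for all $n\ge16$, all $q$, all $x\ge\log(n+q)$ and each $j\notin\mathcal C$, with probability at least $1-e^{-x}$,*
$$\sigma_j|\widehat\beta_j-\beta_j|\le c_1\sqrt{x/n}\qquad\text{and}\qquad|\widehat\beta_j|\le|\beta_j|.$$

The estimator does not need to know $\sigma_j$, and the second inequality holds even when $\sigma_j=0$.

**Theorem 3.** *Assume Conditions 1–3. Suppose that $|\beta_j|\ge c_2n^{-\kappa}$ and $\sigma_j\ge\sigma>0$ for all $j\in\mathcal M_{-\mathcal C}$, where $0<\kappa<1/2$. Put $c_3=\{c_2\sigma/(2c_1)\}^2$ and suppose*
$$\log(n+q)\le c_3n^{1-2\kappa}.$$
*With $x=c_3n^{1-2\kappa}$ and $\gamma=c_2n^{-\kappa}/2$,*
$$P\Big[\max_{j\in\mathcal M_{-\mathcal C}}|\widehat\beta_j-\beta_j|>\frac{c_2}{2}n^{-\kappa}\Big]\le w\exp(-c_3n^{1-2\kappa}),$$
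$$P\big[\mathcal M_{-\mathcal C}\subseteq\widehat{\mathcal M}_{-\mathcal C}\big]\ge1-w\exp(-c_3n^{1-2\kappa}).$$

**Remark 1.** The lower bound on $|\beta_j|$ is the conclusion of HKL's Theorem 2. It is the only way in which their Conditions 2.3 and 2.4 enter their sure screening proof, so we assume it directly. The bound $\sigma_j\ge\sigma$ replaces their Condition 4, a curvature assumption on the sample score. The population counterpart of that assumption, a lower bound on $\lambda_{\min}(I_j)$, implies ours.

**Theorem 4.** *Assume Conditions 1–4 and $\sigma_j\ge\sigma>0$. There is $c_1'=c_1'(K_1,K_2,L)$ such that, for $x\ge\log(n+q)$,*
$$P\big[\sigma|\widetilde\beta_j-\beta_j|>c_1'\sqrt{x/n}\big]\le e^{-x}.$$
*Hence Theorem 3 holds for the polynomial-time estimator, with $c_1'$ in place of $c_1$.*

The range of $q$ in Theorems 3 and 4 is optimal up to the constant in the exponent.

**Theorem 5.** *There are absolute constants $c_4,c_5,K_2>0$ with the following property. Fix $0<\kappa<1/2$, and let $p>q$ and $\log q\ge c_4n^{1-2\kappa}$. For all large $n$ there is a family $\mathcal F_n$ of Cox models in each of which:*

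- *Conditions 1–4 hold with $K_1=2$ and $L=1/6$;*
- *$\lambda_{\min}(I_j)\ge c_5$ for every candidate $j$;*
- *one candidate has $\alpha_j=\beta_j=n^{-\kappa}$, and all others have $\alpha_j=\beta_j=0$.*

*For every procedure $\widehat{\mathcal M}$ that selects a subset of the candidates,*
$$\inf_{\mathcal F_n}P[\mathcal M_{-\mathcal C}\subseteq\widehat{\mathcal M}]\to1\qquad\text{implies}\qquad\sup_{\mathcal F_n}\frac{E|\widehat{\mathcal M}|}{p-q}\to1.$$

### 3.5 Controlling False Selections

**Corollary 1.** *In the setting of Theorem 3, with probability at least $1-(p-q)\exp(-c_3n^{1-2\kappa})$,*
$$\mathcal M_{-\mathcal C}\subseteq\widehat{\mathcal M}_{-\mathcal C}\subseteq\{j\notin\mathcal C:|\beta_j|\ge\gamma\}.$$
*On this event, selection is exact if $|\beta_j|<\gamma$ for all inactive candidates. If Theorem 1(2) applies and $\sigma_j\ge\sigma$ for all candidates, then on the same event*
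$$|\widehat{\mathcal M}_{-\mathcal C}|\lesssim n^{2\kappa}\lambda_{\max}(\Sigma)/(c_2^2\sigma^4).$$

Since the cost of conditioning is logarithmic, each variable can be conditioned on all the others. The target is then $\alpha_j$ itself, and no faithfulness assumption is needed.

**Corollary 2.** *Assume only Conditions 1 and 2. For each $j$, define $\widehat\beta_j$ and $\sigma_j$ with $\mathcal C=\{1,\dots,p\}\setminus\{j\}$, the root $\alpha$, and $x=2\log(n+p)$. With probability at least $1-(n+p)^{-1}$,*
$$\Big\{j:\sigma_j|\alpha_j|>c_1\sqrt{2\log(n+p)/n}\Big\}\subseteq\{j:\widehat\beta_j\ne0\}\subseteq\{j:\alpha_j\ne0\}.$$

## 4 Discussion

With bounded covariates and $\ell_1$-bounded coefficients, conditional screening at signal level $n^{-\kappa}$ tolerates a conditioning set with $\log q$ of order $n^{1-2\kappa}$, and no larger order. Dependence among the covariates enters the error bound only through $\sigma_j$.

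These results describe what is statistically possible. The constants grow exponentially with $K_1$, the procedures take $K_1$ and $L$ as inputs, and we have not studied their numerical performance. The estimator of Section 2.2 uses a number of constraints that is not polynomially bounded, and it requires a nonconvex search. We do not know whether its rate can be attained in polynomial time without Condition 4. The sharp constant in the boundary for $\log q$ is also open.

## References

Armstrong, T. B., Kolesár, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

Barut, E., Fan, J. and Verhasselt, A. (2016). Conditional sure independence screening. *J. Amer. Statist. Assoc.* 111.

Bradic, J., Chernozhukov, V., Newey, W. K. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

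Chernozhukov, V., Newey, W., Singh, R. and Syrgkanis, V. (2021). Adversarial estimation of Riesz representers. arXiv:2101.00009.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* 70.

Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *Ann. Statist.* 38.

Fang, E. X., Ning, Y. and Liu, H. (2017). Testing and confidence intervals for high dimensional proportional hazards models. *J. R. Stat. Soc. B* 79.

Giles, M. B. and Szpruch, L. (2014). Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without Lévy area simulation. *Ann. Appl. Probab.* 24.

Hong, H. G., Kang, J. and Li, Y. (2018). Conditional screening for ultra-high dimensional covariates with survival outcomes. *Lifetime Data Anal.* 24, 45–71. arXiv:1603.06145.

Hong, H. G., Zheng, Q. and Li, Y. (2019). Forward regression for Cox models with high-dimensional covariates. *J. Multivariate Anal.* 173.

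Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Kong, S., Yu, Z., Zhang, X. and Cheng, G. (2021). High dimensional robust inference for Cox regression models. *Scand. J. Stat.* 48. arXiv:1811.00535.

Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Xia, L., Nan, B. and Li, Y. (2023). Statistical inference for Cox proportional hazards models with a diverging number of covariates. *Scand. J. Stat.* 50. arXiv:2106.03244.

Yu, Y., Bradic, J. and Samworth, R. J. (2021). Confidence intervals for high-dimensional Cox models. *Statist. Sinica* 31.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

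Zhao, S. D. and Li, Y. (2012). Principled sure independence screening for Cox models with ultra-high-dimensional covariates. *J. Multivariate Anal.* 105.

## 5 Appendix

We repeatedly use the inequality
$$e^y\le1+y+2y^2\qquad(|y|\le2). \tag{5}$$

### 5.1 Proof of Proposition 1

Define the convex quadratic
$$\Psi(u)=\tfrac12\|g-u^{\mathrm T}\phi\|^2-\tfrac12\|g\|^2-a^{\mathrm T}u.$$
Then $\Psi(0)=0$ and $\nabla\Psi=-F$. With $R=\|g-u^{\mathrm T}\phi\|$, we have $2\Psi(u)\ge R^2-1$ in case (i) and $2\Psi(u)\ge R^2-R$ in case (ii). In both cases $\Psi\ge-1/2$, and
$$\Psi(u)\le\zeta/2\quad\Longrightarrow\quad R\le1+\zeta\le2. \tag{6}$$

Let $i^*$ be the first index with $\Psi(u_i)>\zeta/2$. Put $y_i=z_{i+1}-z_i$, and let $E_i$ denote expectation given the pairs with indices less than $i$. For $i<i^*$, (6) and $|y-\operatorname{clip}(y)|\le y^2$ give
$$\|y_i\|_\infty\le2,\qquad E_i\|y_i\|_\infty^2\le9\rho^2,\qquad\|E_iy_i-\rho F(u_i)\|_\infty\le4\rho^2.$$
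By (5), for each coordinate $k$,
$$E_ie^{\pm y_{i,k}}\le1\pm\rho F_k(u_i)+22\rho^2. \tag{7}$$
Multiply by $e^{\pm z_{i,k}}$ and average over signs and coordinates. This gives
$$E_ie^{\Phi(z_{i+1})}\le\exp\{\Phi(z_i)+\rho\nabla\Phi(z_i)^{\mathrm T}F(u_i)+22\rho^2\}.$$

Let $\lambda=48m'\rho^2/\zeta\ge1$. The update $u_{i+1}=u_i+(\rho/\lambda)\nabla\Phi(z_i)$ does not involve pair $i$. Since $\|\nabla\Phi\|_1\le1$,
$$\lambda\Psi(u_{i+1})\le\lambda\Psi(u_i)-\rho\nabla\Phi(z_i)^{\mathrm T}F(u_i)+\rho^2.$$
The linear terms in the last two displays cancel. Hence
$$\exp\{\Phi(z_i)+\lambda\Psi(u_i)-23i\rho^2\},$$
stopped at $i^*$, is a nonnegative supermartingale starting at one. By the maximal inequality, with probability at least $1-e^{-m'\rho^2}$,
$$\Phi(z_i)+\lambda\Psi(u_i)\le24m'\rho^2=\lambda\zeta/2\qquad\text{for all }i\le\min(i^*,m').$$
As $\Phi\ge0$, no stopping occurs on this event. Convexity and (6) give the first assertion. On the same event,
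$$\|z_{m'}\|_\infty\le\log(2d)+\Phi(z_{m'})\le25m'\rho^2+\lambda/2\le49m'\rho^2/\zeta.$$

By (7), the $2d$ processes
$$\exp\Big[\pm\Big\{z_{i,k}-\rho\sum_{i'<i}F_k(u_{i'})\Big\}-22i\rho^2\Big],$$
stopped at $i^*$, are also supermartingales. They all stay below $e^{2m'\rho^2}$, except with probability at most $2de^{-2m'\rho^2}\le e^{-m'\rho^2}$. Since $F$ is affine, on the intersection of the two events the output satisfies
$$\|z_{m'}-m'\rho F(u)\|_\infty\le24m'\rho^2.$$
Thus $\|F(u)\|_\infty\le73\rho/\zeta$. ∎

### 5.2 Proof of Proposition 2

For $k=k_0$, the bound $|h|\le1$ follows from $0\le D\le1-3\zeta$.

Let $k>k_0$. Along a line on which $y$ and $y'$ move with speed at most $c$, we have $|\dot J|\le cJ$ and $0\le\ddot J\le c^2J$. Since $J\ge e^{-K}$,
$$|\ddot D|=e^{-K}\,|2\dot J^2/J^3-\ddot J/J^2|\le2c^2.$$
Replacing $\bar\xi$ by $\bar\xi_{-i}$ changes each of the two linear predictors by at most $2K/(k-1)$. The points $\bar\xi_{-i}$ average to $\bar\xi$, so the first-order Taylor terms in (4) cancel. The difference in parentheses is therefore at most $4K^2/(k-1)^2\le\pi_k$ in absolute value.

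The set $\Theta^2$ is the convex hull of $\Xi$. Choose independent, identically distributed $\xi_1,\xi_2,\dots\in\Xi$ with mean $\xi$, and let $h_k$ be the expectation of (4). The sum $\sum_{k=k_0}^{k'}\pi_kh_k$ telescopes to $ED_{(\xi_1+\dots+\xi_{k'})/k'}$. This tends to $D_\xi$ by the law of large numbers and bounded convergence.

Finally, $\sum_k\pi_k=1-3\zeta+8K^2/k_0\le1-2\zeta$, and $\pi_k\lesssim k^{-2}$. These give the last two claims. ∎

### 5.3 Proof of Lemma 1

*Part 1.* Let $A(t)=-\log r(t,b_j)$. This function is nondecreasing, with $|A(0)|\le K_1$ and $A(\tau)\le K_1+\log(1/L)$. Take the last $m+1$ coordinates of $\theta^*$ to be $A(0)$ and the jumps of $A(\underline t)$. Their $\ell_1$ norm is at most $3K_1+\log(1/L)=K-K_1$, so $\theta^*\in\Theta$.

We have $E[\omega\phi\exp\{b_j^{\mathrm T}U+A(X')\}]=E\psi$. For the first $q+1$ coordinates this is the equation $S_j(b_j)=0$. For the others it follows from $r(t,b_j)e^{A(t)}=1$. Consequently,
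$$\|M(\theta^*)\|_\infty\le\int\{1-e^{A(\underline t)-A(t)}\}\nu(dt)\le\int\{A(t)-A(\underline t)\}\nu(dt).$$
The last integrand vanishes at grid points. On each gap of the grid it is at most the increase of $A$ across that gap. So the integral is at most $K$ times the largest probability that $X$ falls in a given gap.

Represent the grid as the quantile transform of $m$ uniform variables. Consider the consecutive cells of length $3\epsilon^2$ contained in $[0,1]$. Except with probability at most $me^{-3x}\le e^{-2x}$, each cell contains one of these variables. The preimage of a gap is an interval containing none of them, so its length is at most $6\epsilon^2$. This proves part 1.

*Part 2.* Write $u^{\mathrm T}\phi(U,t)=u_U^{\mathrm T}U+h(t)$. Then
$$E[Y(t)\{u_U^{\mathrm T}U+h(t)\}^2]\ge e^{-K_1}r(t,b_j)\mathrm{Var}_{t,b_j}(u_U^{\mathrm T}U).$$
Use $r(t,b_j)\ge Le^{-K_1}$ and integrate with respect to $\nu$.

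*Part 3.* The Cox model gives $\nu(dt)=E[Y(t)e^{\alpha^{\mathrm T}Z}]\lambda_0(t)dt$. For $f\ge0$ it also gives
$$E[\delta f(U,X)]=\int\frac{E[Y(t)f(U,t)e^{\alpha^{\mathrm T}Z}]}{E[Y(t)e^{\alpha^{\mathrm T}Z}]}\,\nu(dt)\le\frac{e^{2K_1}}L\int E[Y(t)f(U,t)]\,\nu(dt).$$
Take $f(U,t)=\{u^{\mathrm T}\phi(U,t)\}^2$. ∎

### 5.4 Proof of Theorem 1

A variance is the minimum mean squared deviation from a constant. Bounds on a density ratio therefore give the same bounds on ratios of variances.

*Part 1.* Let $\Lambda_0=\int_0^\tau\lambda_0(t)dt$. Condition 1 implies $P(C\ge\tau)\ge L$ and $\exp(-\Lambda_0e^{-K_1})\ge L$. Hence $P(X\ge t\mid Z)\ge L^{1+e^{2K_1}}$ for $t\le\tau$. Under the law defining $\mathrm{Var}_{t,b}$, the density of $Z$ relative to its original law is $P(X\ge t\mid Z)e^{b^{\mathrm T}U}/r(t,b)$. This lies between two positive constants. Integrating the resulting variance bounds proves the claim.

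*Part 2.* Let $b^0=(\beta_{\mathcal C,0}^{\mathrm T},0)^{\mathrm T}$ and
$$R=\delta-\int\frac{Y(t)\exp(\beta_{\mathcal C,0}^{\mathrm T}Z_{\mathcal C})}{r(t,b^0)}\,\nu(dt).$$
The variable $R$ does not depend on $j$. It satisfies $|R|\le e^K$, $ER=0$, $E[Z_{\mathcal C}R]=0$ and $S_j(b^0)=E[UR]$. In $E[Z_jR]$ we may thus replace $Z_j$ by its regression residual. By Cauchy–Schwarz,
$$\sum_{j\notin\mathcal C}(E[Z_jR])^2\le e^{2K}\lambda_{\max}(\Sigma).$$
Comparison of densities gives $I_j(b)\succeq e^{-4K_1}I_j$ whenever $\|b\|_1\le K_1$. Integrating along the segment from $b^0$ to $b_j$, we obtain
$$\beta_jE[Z_jR]=(b_j-b^0)^{\mathrm T}\{S_j(b^0)-S_j(b_j)\}\ge e^{-4K_1}\sigma_j^2\beta_j^2.$$
Thus $\sigma_j^2|\beta_j|\le e^{4K_1}|E[Z_jR]|$. Square and sum over $j$. ∎

### 5.5 Proof of Theorem 2

We first control the validation averages.

**Lemma 2.** *Fix the grid and a vector $u$ with $\|u\|_1\le1/\rho$, where $m\rho^2\ge\log(2d)$. With probability at least $1-8e^{-m\rho^2}$,*
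$$\sup_{\theta\in\Theta}|u^{\mathrm T}\{\widehat M(\theta)-M(\theta)\}|\le2Ke^K\rho\{1+V(u)\},\qquad|\widehat V(u)-V(u)|\le\tfrac12V(u)+8.$$

*Proof.* Suppose $|y|\le2$. By (5) and Markov's inequality, the average of $m$ independent copies of $y$ differs from $Ey$ by more than $2Ey^2+t$ with probability at most $2e^{-mt}$. Apply this to:

- $y=\rho\omega(u^{\mathrm T}\phi)\phi^{(i_1)}\cdots\phi^{(i_k)}$ with $t=(k+1)\rho^2$, for every $k\ge0$ and all $d^k$ products of $k$ coordinates of $\phi$;
- $y=\rho u^{\mathrm T}\psi$ with $t=\rho^2$;
- $y=\rho^2\{\omega(u^{\mathrm T}\phi)^2+(u^{\mathrm T}\psi)^2\}/8$ with $t=\rho^2$.

The failure probabilities sum to at most $(4+2+2)e^{-m\rho^2}$. Expanding $e^{\theta^{\mathrm T}\phi}$ in its power series bounds the supremum by
$$\rho\sum_{k\ge0}\frac{K^k}{k!}\{2V(u)+k+1\}+\rho\{2V(u)+1\}\le2Ke^K\rho\{1+V(u)\},$$
since $K\ge4$. For the last choice of $y$ we have $0\le y\le1/4$, so $2Ey^2\le Ey/2$. This gives the second bound. ∎

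*The good event.* Since $\sigma_j\le1$ and $|\widehat\beta_j-\beta_j|\le2K$, the error bound is trivial in two cases. The first is $5\epsilon>1$. The second is that no root scale satisfies $s\le e^{-K/2}\sigma_j/2$, which forces $\sigma_j\lesssim1/n$.

Outside these cases, let $s$ be the largest such scale, so that $\sigma_j\lesssim s$. Let $\mathcal T$ be the set of used nodes with this root. By Lemma 1(2), the root satisfies hypothesis (ii) of Proposition 1. In the two trivial cases, take $\mathcal T$ to be empty.

For a used node $v$ of depth $l$, we have $m\ge25(l+1)^2x$. Hence $m_l\ge m/\{4(l+1)^2\}$ and
$$m\rho_v^2\ge m_l\rho_v^2\ge6(1+N_v)x\ge\log(2d).$$
Apply Lemma 2 to $(u_v,\rho_v)$ at every used node, conditionally on the grid and the training pairs. Apply Proposition 1 at each node of $\mathcal T$ whose inputs satisfy its hypotheses, conditionally on the grid and the pairs of smaller depths. These determine the inputs.

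There are at most $n$ root scales. For each of them, at most $2^N(4d^2)^N\le e^{3Nx}$ nodes have $N_v=N$. Including the event in Lemma 1(1), the total failure probability is at most
$$e^{-2x}+10n\sum_{N\ge0}e^{3Nx-6(1+N)x}\le e^{-2x}+20e^{-5x}\le e^{-x}.$$
We work on the complementary event.

If $\|f_v\|\le1+\zeta$, Proposition 2 gives $\|g_{vh}\|\le1$, so every child of $v$ satisfies hypothesis (i). Let $F_v$ be the function $F$ at node $v$. By induction on depth, every $v\in\mathcal T$ satisfies
$$\|f_v\|\le1+\zeta,\qquad\|F_v(u_v)\|_\infty\lesssim\rho_v,\qquad\|u_v^{\mathrm T}\phi\|\le3. \tag{8}$$

*The vector $\theta^*$ is feasible.* At every used node,
$$|u_v^{\mathrm T}M(\theta^*)|\le6K\epsilon^2/\rho_v\le K\rho_v. \tag{9}$$
Lemma 2 gives $1+V(u_v)\le17\{1+\widehat V(u_v)\}$. Its first inequality and (9) then show that $\theta^*\in\widehat\Theta_j$. Since $\theta^*_{q+1}=\beta_j$, this proves $|\widehat\beta_j|\le|\beta_j|$.

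*Every feasible vector has nearly the correct coordinate.* Fix $\theta\in\widehat\Theta_j$, and put
$$\Delta=\theta-\theta^*,\qquad\Gamma=e^{\theta^{\mathrm T}\phi}-e^{\theta^{*\mathrm T}\phi},\qquad\xi=(\theta,\theta^*).$$
For $v\in\mathcal T$, (8) and Lemmas 1(3) and 2 give $V(u_v)\lesssim1$ and $\widehat V(u_v)\lesssim1$. Feasibility of $\theta$, Lemma 2 and (9) now give
$$|\langle u_v^{\mathrm T}\phi,\Gamma\rangle|=|u_v^{\mathrm T}\{M(\theta)-M(\theta^*)\}|\lesssim\rho_v. \tag{10}$$

By (3), $\Gamma=e^{-K}\Delta^{\mathrm T}\phi+D_\xi\Gamma$. Also, $g_v=u_v^{\mathrm T}\phi+f_v$ and $\langle f_v,\Delta^{\mathrm T}\phi\rangle=\Delta^{\mathrm T}\{F_v(u_v)-a_v\}$. Together these yield the exact identity
$$\langle g_v,\Gamma\rangle+e^{-K}a_v^{\mathrm T}\Delta=\langle u_v^{\mathrm T}\phi,\Gamma\rangle+e^{-K}\Delta^{\mathrm T}F_v(u_v)+\langle D_\xi f_v,\Gamma\rangle.$$
Let $G_v$ be the absolute value of the left side. Use (8), (10) and $\|\Delta\|_1\le2K$ for the first two terms on the right. Expand $D_\xi$ by Proposition 2 in the third. For a constant $c=c(K_1,L)$,
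$$G_v\le c\rho_v+(1+\zeta)\sum_{k\ge k_0}\pi_k\max_{h\in\mathcal H_k}G_{vh}\qquad(v\in\mathcal T). \tag{11}$$
If a child $vh$ is not used, then $\rho_{vh}>1$, and $G_{vh}\le\|g_{vh}\|\,\|\Gamma\|\le e^K\rho_{vh}$.

Put $\vartheta=(1+\zeta)\sum_k\pi_k\le1-\zeta$ and $\mu=(1+\zeta)\sum_k\pi_k\sqrt k\lesssim1$. Iterate (11) through the finite tree $\mathcal T$, using $\sqrt{1+N_v}\le1+\sum_i\sqrt{k_i}$. At the root this gives
$$e^{-K}s|\theta_{q+1}-\beta_j|=G_{(s)}\lesssim\epsilon\Big\{1+\sum_{l\ge1}(l+1)(\vartheta^l+l\mu\vartheta^{l-1})\Big\}\lesssim\epsilon.$$
Since $\sigma_j\lesssim s$ and $\epsilon\le4\sqrt{x/n}$, the error bound follows. ∎

### 5.6 Proofs of Theorem 3 and the Corollaries

With $x=c_3n^{1-2\kappa}$, we have $c_1\sigma^{-1}\sqrt{x/n}=c_2n^{-\kappa}/2$. Theorem 2 and a union bound over the $w$ active candidates give the first inequality of Theorem 3. The second follows from the triangle inequality.

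For Corollary 1, take the union bound over all candidates and use $|\widehat\beta_j|\le|\beta_j|$. The size bound follows from Theorem 1(2).

In Corollary 2 the working model is correct, so $\alpha$, with its coordinates reordered, is a root of $S_j$. Condition 3 then follows from Condition 2. Apply Theorem 2 to each of the $p$ variables, noting that $pe^{-x}\le(n+p)^{-1}$. ∎

### 5.7 Proof of Theorem 4

Constants in this proof may depend on $K_2$. We may assume $5\epsilon\le1$. We work on the event of Lemma 1(1).

*The initial fit.* Apply Lemma 2 to the pairs used for $\theta^0$, with $\rho=5\epsilon$ and $u=\mathbf e_1,\dots,\mathbf e_d$. Uniformly on $\Theta$, the gradient of the empirical objective is within $O(\epsilon)$ of $M$ in the supremum norm.

Let $\mathcal L$ be the expected objective, so that $\nabla\mathcal L=M$. Since $\theta^*$ satisfies the constraints of the minimization, $\mathcal L(\theta^0)-\mathcal L(\theta^*)\lesssim\epsilon$. Taylor's theorem gives
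$$\mathcal L(\theta^0)-\mathcal L(\theta^*)\ge-2K\|M(\theta^*)\|_\infty+\tfrac12e^{-K}\|(\theta^0-\theta^*)^{\mathrm T}\phi\|^2.$$
By Lemma 1(2), $(\widetilde b-b_j)^{\mathrm T}I_j(\widetilde b-b_j)\lesssim\epsilon$. Condition 4 then gives $E\{(\widetilde b-b_j)^{\mathrm T}U\}^4\lesssim\epsilon^2$. In particular, $\sup_t|r(t,\widetilde b)-r(t,b_j)|\lesssim\sqrt\epsilon$.

By Hoeffding's inequality, $|\widehat r(t)-r(t,\widetilde b)|\le2e^{K_1}\epsilon$ at zero and at all grid points, except with probability at most $2(m+1)e^{-8x}$. All these risk sums are at least $Le^{-K_1}$. As in Lemma 1(1), $\widetilde\theta\in\Theta$. With $\Delta=\widetilde\theta-\theta^*$, it follows that
$$\|(\Delta^{\mathrm T}\phi)^2\|\lesssim\epsilon. \tag{12}$$

*The correction.* The modified weight lies between $e^{-2K}\omega$ and $\omega$. By Lemma 1(2) and the choice of $s$, Proposition 1(ii) applies with this weight. Hence $\|u^{\mathrm T}\phi\|\lesssim1$ and $\|F(u)\|_\infty\lesssim\epsilon$, where
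$$F(u)=s\mathbf e_{q+1}-e^{-K}E[\omega e^{\widetilde\theta^{\mathrm T}\phi}\phi\phi^{\mathrm T}]u.$$
Direct substitution gives
$$\begin{aligned}s(\widetilde\beta_j-\beta_j)={}&\Delta^{\mathrm T}F(u)+e^{-K}\big\langle u^{\mathrm T}\phi,\ e^{\widetilde\theta^{\mathrm T}\phi}(\Delta^{\mathrm T}\phi-1+e^{-\Delta^{\mathrm T}\phi})\big\rangle\\&-e^{-K}u^{\mathrm T}M(\theta^*)-e^{-K}u^{\mathrm T}\{\widehat M(\widetilde\theta)-M(\widetilde\theta)\}.\end{aligned}$$
Each term is $O(\epsilon)$. The first uses $\|\Delta\|_1\le2K$, and the second uses Cauchy–Schwarz and (12). The third is bounded as in (9), and the fourth by Lemmas 1(3) and 2.

The total failure probability is at most
$$e^{-2x}+(8d+10)e^{-25x}+2(m+1)e^{-8x}\le e^{-x}.$$
The screening statement follows as in Section 5.6. ∎

### 5.8 Proof of Theorem 5

We hide the active candidate behind many weak conditioning variables. Mixtures over nuisance supports are used similarly for linear models by Cai and Guo (2017). All constants in this proof are absolute.

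*Construction.* Write $\gamma=n^{-\kappa}\le1/2$ and $B=\lceil1/\gamma\rceil$. Choose $B$ disjoint blocks of size $\lfloor q/B\rfloor$ in $\mathcal C$. Let $f(z)=2\cos^2(\pi z)I(|z|\le1/2)$, and put $f_\pm=f(\cdot\pm\gamma)$ and $\bar f=(f_++f_-)/2$.

For a candidate $j$ and a set $S$ containing one index from each block, define $P_{j,S}$ from the following independent variables:

- the candidates, which are uniform on $\{-1,1\}$;
- $Z_k$ for $k\in\mathcal C\setminus S$, with density $\bar f$;
- $W_k$ for $k\in S$, with density $f$.

For $k\in S$ set $Z_k=W_k-\gamma Z_j$. Take $\lambda_0=1$, $C=\tau=1$ and
$$\alpha^{\mathrm T}Z=\gamma Z_j+\frac1B\sum_{k\in S}Z_k=\frac1B\sum_{k\in S}W_k\in[-\tfrac12,\tfrac12].$$
Let $\mathcal F_n$ be the family of all $P_{j,S}$.

*The conditions.* The covariates are centered and bounded by one, and $\|\alpha\|_1\le3/2$. Also, $P(X\ge1)\ge\exp(-e^{1/2})>1/6$ and $P(\delta=1)>2/5$.

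Since $\gamma^2B\le1$, the eigenvalues of $\mathrm{Var}(Z)$ are bounded away from zero. Each linear form in $Z$ is a linear form in independent, centered, bounded variables with variances bounded below, so its kurtosis is bounded. Once Condition 3 is verified, Theorem 1(1) therefore gives Condition 4 and $\lambda_{\min}(I_{j'})\ge c_5$ for all candidates $j'$.

For the active candidate $j$ the working model is correct. Its root $b_j$ is the restriction of $\alpha$, and $\beta_j=\gamma$. Let
$$\ell(b)=E[\delta b^{\mathrm T}U]-\int\log r(t,b)\,\nu(dt)$$
for this model. By Theorem 1(1), $\ell(b_j)-\ell(b)$ is bounded above and below by constant multiples of $\mathrm{Var}\{(b-b_j)^{\mathrm T}U\}$ when $\|b\|_1\le2$.

For $b^{\mathrm T}U=tB^{-1}\sum_{k\in S}Z_k$, this variance is
$$(t-1)^2\mathrm{Var}(W_k)/B+t^2\gamma^2.$$
It equals $\gamma^2$ at $t=1$ and is of order $\gamma$ at $t=0$ and $t=2$. For large $n$, the restriction of $\ell$ to this segment thus has an interior maximizer $t^*\in(0,2)$.

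At this point the scores for $k\in S$ sum to zero. They are equal by symmetry, so each vanishes. The score of any centered covariate independent of $(Z_S,X,\delta)$ vanishes too. Hence every inactive candidate has a root with entries $t^*/B$ on $S$ and zero elsewhere. This proves Condition 3 and $\beta_{j'}=0$ for $j'\ne j$.

*A second moment bound.* Let $Q$ make all covariates and the outcome $(X,\delta)$ mutually independent, with the marginal laws above. It does not depend on $j$ or $S$. Fix $j$, and let $R_S=dP_{j,S}/dQ$ for one observation.

For two supports $S,S'$, put $O=S\cap S'$ and $l=|O|$. Given $(Z_j,Z_O,X,\delta)$, the ratios $R_S$ and $R_{S'}$ are independent under $Q$. Both have conditional mean $R_O$, the likelihood ratio of these variables. Therefore $E_Q[R_SR_{S'}]=E_QR_O^2$.

Let $H_t$ be the law of the outcome given $B^{-1}\sum_{k\in O}W_k=t$, and let $H$ be its marginal law. Given a linear predictor $\eta\in[-1/2,1/2]$, the outcome has log density $\delta\eta-Xe^\eta$, which is 2-Lipschitz in $\eta$. Hence $|\log(dH_t/dH_{t'})|\le2|t-t'|$. The law $H$ is a mixture of the laws $H_{t'}$ with $Et'^2\le l\gamma^2$. Convexity of the chi-squared divergence gives
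$$\chi^2(H_t\,\|\,H)\le E(e^{2|t-t'|}-1)^2\lesssim t^2+l\gamma^2. \tag{13}$$

Conditioning on the sign of $Z_j$, we have
$$E_QR_O^2=\frac12\sum_\pm\int\prod_{k\in O}\frac{f_\pm(z_k)^2}{\bar f(z_k)}\,\{1+\chi^2(H_t\,\|\,H)\}\,dz_O,\qquad t=\frac1B\sum_{k\in O}(z_k\pm\gamma).$$
Since $\int\{(\sqrt f)'\}^2=\pi^2$ and $\int|f'|=4$,
$$0\le\int\frac{f_\pm^2}{\bar f}-1\le\int(\sqrt{f_+}-\sqrt{f_-})^2\le4\pi^2\gamma^2,$$
$$\int\Big|\frac{f_\pm^2}{\bar f}-f_\pm\Big|\le\int|f_+-f_-|\le8\gamma.$$
Normalize $f_\pm^2/\bar f$ to a probability density. Under the product of these densities, the variables $z_k\pm\gamma$ are independent, are bounded by $1/2$, and have means at most $4\gamma$ in absolute value. So $Et^2\le l/B^2+16\gamma^2(l/B)^2\le17l\gamma^2$. With (13), this yields, for an absolute constant $c$,
$$E_Q[R_SR_{S'}]\le\exp(c\,l\gamma^2).$$

*Conclusion.* Let $\bar P_j$ be the uniform mixture of $P_{j,S}^{\otimes n}$ over $S$. For independent uniform $S$ and $S'$, the overlap is binomial with parameters $B$ and $1/\lfloor q/B\rfloor$. Thus
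$$1+\chi^2(\bar P_j\,\|\,Q^{\otimes n})\le\Big(1+\frac{e^{cn\gamma^2}}{\lfloor q/B\rfloor}\Big)^B\le\exp\big(2B^2e^{cn\gamma^2}/q\big).$$
Take $c_4=2c$. Since $B\le2n^\kappa$ and $n\gamma^2=n^{1-2\kappa}$, the right side tends to one. The total variation distance between $\bar P_j$ and $Q^{\otimes n}$ therefore tends to zero, uniformly in $j$.

Sure screening over $\mathcal F_n$ gives $\min_j\bar P_j(j\in\widehat{\mathcal M})\to1$. Hence $\min_jQ^{\otimes n}(j\in\widehat{\mathcal M})\to1$, and the expected fraction of candidates selected under $Q^{\otimes n}$ tends to one. The same then holds under $\bar P_j$, and so under at least one member of $\mathcal F_n$. ∎
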